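\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Fi}{\mathsf F}
\newcommand{\sm}{\mathsf m}
\newcommand{\si}{\mathsf i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Exact Privacy-Utility Tradeoff of Diffusion Denoisers in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately any differentially private mechanism can release the ideal diffusion denoiser as a function, for arbitrary datasets in a high-dimensional ball. With $e^{Rd}$ records in dimension $d$ and a budget of $\kappa d$, the optimal error has a closed-form limit. If $R$ exceeds the capacity of the noising channel, the error vanishes even at exponentially small budgets. For positive $R$ below capacity, every budget under an explicit threshold is worthless, and no budget linear in $d$ removes an explicit error floor. Pure, approximate, R\'enyi and concentrated privacy share one curve. Mutual-information privacy follows a different curve, which we also determine. The converse rests on a leakage gap that holds for every training algorithm: a model cannot beat the population denoiser on a Gaussian training record unless it leaks a critical amount of information about that record. The matching mechanism hides noisy copies of the records among decoys and uses the query as side information.
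\end{abstract}

\section{Introduction}

A diffusion model~\cite{ho} is trained to denoise, and the minimizer of its training loss is a softmax average of the training records. This \emph{ideal denoiser} exposes the membership of individual records~\cite{dime}. Do and Alabi~\cite{source} asked how well it can be released under differential privacy (DP)~\cite{dmns}. They solved the problem for a single query answered with additive Gaussian noise. Their worst-case sensitivity is generated by two records, so the resulting error does not improve with more data. Their framework also leaves out other mechanisms, the release of a reusable model, and mutual-information privacy for non-binary records.

We solve the problem over all mechanisms, for release of the entire function, as the dimension grows. Consider $n=e^{(R+o(1))d}$ arbitrary records of norm at most $\sqrt{Pd}$, diffusion noise of variance $\sigma^2$, and a budget $\varepsilon=(\kappa+o(1))d$. Let $C=\frac12\log(1+P/\sigma^2)$, and let $v(P)=P\sigma^2/(P+\sigma^2)$ be the error available without looking at the data. The optimal error per coordinate tends to $0$ if $R>C$. If $R<C$, it tends to
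\begin{equation}\label{eq:main}
\Delta(R,\kappa)=\min\left\{v(P),\ \max\left\{v(P)e^{-2\kappa},\ \sigma^2\frac{1-e^{-2R}}{1-e^{-2(R+\kappa)}}\right\}\right\},
\end{equation}
with $\Delta(R,0)=v(P)$. Constant budgets correspond to $\kappa=0$, and polynomial dataset sizes to $R=0$. The result has four parts.

\begin{itemize}
\item \emph{A leakage gap} (Section~\ref{sec:gap}). No model improves on the population denoiser at a Gaussian record until its leakage about that record reaches a critical level (Theorem~\ref{thm:gap}). This level increases with the dataset size and diverges at capacity. This is the main technical result.
\item \emph{Optimal mechanisms} (Section~\ref{sec:mech}). Below capacity, a randomized filter over noisy copies of the records meets the converse for worst-case data (Theorem~\ref{thm:filter}). Above capacity, a private synthetic dataset reproduces the denoiser at all noise levels $\sigma'\ge\sigma$ (Theorem~\ref{thm:above}).
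\item \emph{The exact curve} (Section~\ref{sec:dp}). Formula~\eqref{eq:main} holds for pure, approximate, R\'enyi and concentrated DP (Theorem~\ref{thm:dp}). A single query can be answered with error $v(P)e^{-2\kappa}$ (Theorem~\ref{thm:one}), so the remaining term is the price of releasing a model.
\item \emph{Mutual-information privacy} (Section~\ref{sec:mi}). The optimal curve is obtained by convexifying in the budget (Theorem~\ref{thm:mi}). At small budgets it is attained by memorizing a random fraction of the records.
\end{itemize}

For example, let $P=\sigma^2=1$ and $R=0.2$. No mechanism with $\varepsilon\le0.33d$ beats the data-free error $0.5$, and none with $\varepsilon=O(d)$ reaches $0.32$. At $R=0.35$ the error tends to zero with $\varepsilon=1$.

\subsection{Related Work}

\emph{Private denoisers.} The closest work is~\cite{source}. Cheng, Kim and Park~\cite{cheng} give privacy accounting for sampling with empirical denoisers. Gao, Hung, Wu and Yu~\cite{gao} find, up to logarithmic factors, the minimax rates in $n$ and $\varepsilon$ for privately estimating a H\"older-smooth score. We assume nothing about the data beyond a norm bound, let $d$ grow, and obtain the exact limit. Reconstruction of a record under DP is studied in~\cite{balle,cairney}. The term $v(P)e^{-2\kappa}$ in our converse is a standard bound of the type used in~\cite{balle}.

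\emph{Memorization.} The ideal denoiser collapses onto single records when $\log n$ is below the mutual information of the noising channel~\cite{biroli,hunt}. Do and Alabi~\cite{dime} interpret the training set as a codebook, and Buchanan et al.~\cite{edge} relate memorization to model capacity for Gaussian mixtures. Theorem~\ref{thm:gap} quantifies the leakage of an arbitrary model.

\emph{Side information and identification.} The query plays the role of Wyner--Ziv side information~\cite{wz}. Tuncel and G\"und\"uz~\cite{tg} characterize identification and lossy reconstruction in a compressed database. For Gaussian records, our filter is a private version of such a code, and our threshold corresponds to their identification constraint. Their converse concerns separately compressed entries and a decoder that is required to identify the entry. A trained model need do neither. We show that the constraint binds anyway.

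\emph{Techniques.} The converse splits a measure into simple pieces, in the spirit of Eldan~\cite{eldan} and Austin~\cite{austin}. We use Langevin dynamics and an inequality of Li--Yau type~\cite{bl} to obtain the sharp exponent. The filter draws on randomized Bloom filters~\cite{rappor}, rejection sampling from shared randomness~\cite{ft}, and the potential argument of private multiplicative weights~\cite{hr}. Theorem~\ref{thm:above} combines soft covering~\cite{hv} with the small-database mechanism~\cite{blr}.

\section{The Ideal Denoiser}

\subsection{Mechanisms and error}

Fix $P,\sigma>0$ and let $K=\{x\in\R^d:\|x\|^2\le Pd\}$. For $D=(x_1,\dots,x_n)\in K^n$, draw $J$ uniformly from $\{1,\dots,n\}$ and put $X=x_J$ and $G=X+\sigma Z$. Throughout, $Z$ denotes an independent standard Gaussian vector. The ideal denoiser is
\[
m_g(D)=\E[X\mid G=g,D]=\frac{\sum_i x_i\,e^{-\|g-x_i\|^2/2\sigma^2}}{\sum_i e^{-\|g-x_i\|^2/2\sigma^2}}.
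\]
A mechanism sees $D$ and outputs a random element $M$ of a standard Borel space. The output specifies a jointly measurable denoiser $f_M:\R^d\to K$; projecting onto $K$ never increases the error. We measure utility by
\[
\Err(M)=\sup_{D\in K^n}\frac1d\,\E\|f_M(G)-m_G(D)\|^2 .
\]
This is the worst-case excess training loss, because
\begin{equation}\label{eq:pyth}
\E\|f_M(G)-X\|^2=\E\|f_M(G)-m_G(D)\|^2+\E\|m_G(D)-X\|^2 .
\end{equation}

Neighboring datasets differ by the replacement of one record. A mechanism is $(\varepsilon,\delta)$-DP if $\Pr_D(M\in E)\le e^\varepsilon\Pr_{D'}(M\in E)+\delta$ for all neighbors and events, and $\varepsilon$-DP if $\delta=0$. It is $\varepsilon$-MI-DP if $I(X_i;M\mid X_{-i})\le\varepsilon$ for every $i$ and every prior on datasets~\cite{cuffyu}. For a score of sensitivity $b$ on a finite set $\mathcal S$, the exponential mechanism~\cite{mt} is $\varepsilon$-DP and has expected score within $(2b/\varepsilon)\log|\mathcal S|$ of the maximum.

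Logarithms are natural. All limits are taken as $d\to\infty$ with $(\log n)/d\to R\in[0,\infty)$.

\subsection{The curve of a single record}

For a record variance $p\ge0$, define
\[
v(p)=\frac{p\sigma^2}{p+\sigma^2},\qquad p_R=\sigma^2(e^{2R}-1),\qquad
k_R(p)=\begin{cases}-\frac12\log(1-p_R/p),&p>p_R,\\ \infty,&p\le p_R.\end{cases}
\]
Then $R<C$ exactly when $p_R<P$. For $p>0$ and $k\ge0$,
\begin{equation}\label{eq:thr}
k<k_R(p)\iff \tfrac12\log\bigl(1+(p/\sigma^2)(1-e^{-2k})\bigr)<R .
\end{equation}
The central object is the function
\[
\Gamma_p(k)=\begin{cases}v(p),&0\le k<k_R(p),\\ v(p)e^{-2k},&k\ge k_R(p).\end{cases}
\]
Its lower convex envelope replaces the flat part by a chord. Thus $\check\Gamma_p(0)=v(p)$, and for $\kappa>0$,
\begin{equation}\label{eq:env}
\check\Gamma_p(\kappa)=v(p)\Bigl[1-\frac{\kappa}{k}(1-e^{-2k})\Bigr],\qquad k=\max\{\kappa,k_R(p)\}.
\end{equation}
For $p,\kappa>0$, we have $\kappa<k_R(p)$ exactly when $p<p_*:=p_R/(1-e^{-2\kappa})$. The last term of~\eqref{eq:main} is $v(p_*)$. Hence
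\begin{equation}\label{eq:sup}
\Delta(R,\kappa)=\sup_{0\le p\le P}\Gamma_p(\kappa),\qquad\text{and we set}\qquad
\Delta_{\rm MI}(R,\kappa)=\sup_{0\le p\le P}\check\Gamma_p(\kappa).
\end{equation}
By~\eqref{eq:main} and~\eqref{eq:env}, both are continuous in $(\sigma,\kappa)$ for $\kappa>0$. When $R<C$, neither supremum changes if $p$ is restricted to $(p_R,P)$.

\section{From Denoising Gain to Leakage}\label{sec:gap}

Let $\gamma=\N(0,I_d)$. After rescaling, a Gaussian record and its query become $X\sim\gamma$ and $Y=\rho X+\sqrt{1-\rho^2}Z$, where $\rho^2/(1-\rho^2)=p/\sigma^2$. The population denoiser is $\rho Y$.

Suppose a model beats $\rho Y$ while leaking little. We show that the law of a record given the model is then detected by one of a small, fixed family of bounded tests. Since $n$ Gaussian points pass all these tests at once, this is impossible.

\subsection{Gain forces separation}

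\begin{lemma}\label{lem:sep}
Let $0<\rho<\rho'<1$ and $0<\xi<1$. There is $c>0$ such that the following holds for large $d$. For a measurable field of unit vectors $\omega$, let
\[
A_\omega=\bigl\{x:\Pr\bigl(\ip{X-\rho Y}{\omega(Y)}\ge\xi\sqrt d\mid X=x\bigr)\ge\xi\bigr\}.
\]
Then some set $S$ satisfies $\gamma(S)\le e^{-cd}$ and $\Pr(\rho'x+\sqrt{1-\rho'^2}Z\notin S)\le e^{-cd}$ for all $x\in A_\omega$.
\end{lemma}

\begin{proof}
Put $r=\rho/\rho'$, $Y'=\rho'X+\sqrt{1-\rho'^2}Z$ and $Y=rY'+\sqrt{1-r^2}Z'$. Gaussian regression gives $Y'-rY=\beta(X-\rho Y)+N$, where $\beta=\rho'(1-r^2)/(1-\rho^2)>0$ and $N$ is a centered Gaussian independent of $(X,Y)$. Let $b=\beta\xi$ and
\[
\psi_s(y')=\Pr\bigl(\ip{y'-rY}{\omega(Y)}\ge s\sqrt d\mid Y'=y'\bigr).
\]
For $x\in A_\omega$, the symmetry of $N$ gives $\E[\psi_b(Y')\mid X=x]\ge\xi/2$. So $S_0=\{\psi_b\ge\xi/4\}$ has conditional probability at least $\xi/4$. Let $S$ be its open $\delta\sqrt d$-neighborhood, with $\delta\le b/2$. Gaussian concentration gives $\Pr(Y'\notin S\mid X=x)\le(4/\xi)e^{-\delta^2d/4}$.

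Take $y''\in S$ and $y'\in S_0$ within $\delta\sqrt d$ of it. On $F=\{y:\ip{y'-ry}{\omega(y)}\ge b\sqrt d\}$ we have $\ip{y''-ry}{\omega(y)}\ge b\sqrt d/2$. Cauchy--Schwarz applied to the Gaussian likelihood ratio gives
\[
\psi_{b/2}(y'')\ge\Pr(Y\in F\mid Y'=y'')\ge(\xi/4)^2e^{-\delta^2d/(1-r^2)}.
\]
Since $Y'-rY$ is independent of $Y$, we also have $\int\psi_{b/2}\,d\gamma\le e^{-b^2d/8}$. For small $\delta$, Markov's inequality shows that $\gamma(S)$ is exponentially small.
\end{proof}

\subsection{Separation is detected by few tests}

Let $\mathcal D_L$ be the set of laws of $Y_t$, where $t\le L$,
\begin{equation}\label{eq:sde}
dY_s=b(Y_s)\,ds+\sqrt2\,dB_s,\qquad Y_0=y,
\end{equation}
the drift $b$ is $L$-Lipschitz, and $\|y\|,\|b(0)\|\le L\sqrt d$.

\begin{lemma}\label{lem:net}
Fix $L,\delta>0$. Every subset of $\mathcal D_L$ contains a $\delta\sqrt d$-net of itself, in the Wasserstein distance $W_2$, of size $\exp(d^{O(1)})$.
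\end{lemma}

\begin{proof}
Below, $A$ depends only on $L$. By Gr\"onwall's inequality, the Euler scheme with $N$ steps approximates $Y_t$ with mean squared error at most $Ad/N$. Its output is $F(Z)$ with $Z\sim\N(0,I_{Nd})$, where $F$ is $A$-Lipschitz and $\E\|F\|^2\le Ad$. The Jacobian of $F$ has rank at most $d$. Truncating the Hermite expansion of $F$ at degree $N$ therefore costs at most $\E\|\nabla F\|_{\rm HS}^2/N\le A^2d/N$ in squared $L^2$ norm.

Fix $N$ large in terms of $L$ and $\delta$. The truncations lie in a ball of radius $\sqrt{Ad}$ in a Hilbert space of dimension $d\binom{Nd+N}{N}=d^{O(1)}$. A volumetric net of this ball covers $\mathcal D_L$ by $\exp(d^{O(1)})$ sets of $W_2$-diameter at most $\delta\sqrt d$. Choose one member of the given subset from each set that it meets.
\end{proof}

Write $\mathsf h$ for differential entropy, $\Fi(\nu)=\int\|\nabla\log\nu\|^2d\nu$ for Fisher information, and $\Fi(\nu\|\pi)=\int\|\nabla\log(\nu/\pi)\|^2d\nu$. We use Stam's inequality, $\mathsf h(\nu)\ge\frac d2\log(2\pi e\,d/\Fi(\nu))$, and the following standard facts~\cite{bgl}. Let $\pi$ be a smooth probability density with $b=\nabla\log\pi$ being $L_0$-Lipschitz, and let $\nu_t^y$ be the law of $Y_t$ in~\eqref{eq:sde}. Then $\int\nu_t^y\,\pi(dy)=\pi$, and
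\begin{equation}\label{eq:lang}
\int_1^T\Fi(\nu_t^y\|\pi)\,dt\le\KL(\nu_1^y\|\pi),\qquad
\KL(\nu_1^y\|\nu_1^{y'})\le\tfrac14(1+L_0)^2\|y-y'\|^2 .
\end{equation}
The first bound follows from de Bruijn's identity. The second is Girsanov's theorem for the shifted path $Y_s+(1-s)(y'-y)$.

Let $\mathbb S=\{x:|\|x\|^2-d|\le d^{3/4}\}$, so that $\gamma(\mathbb S)\to1$.

\begin{lemma}[Detection]\label{lem:det}
Fix $0<\rho<1$ and $0<c\le k$. Let $\alpha=\rho^2/(1-\rho^2)$ and fix
\[
R_1>R_*:=\tfrac12\log\bigl(1+\alpha(1-e^{-2k})\bigr).
\]
For large $d$ there is a family $\cW$ of $\exp(d^{O(1)})$ functions $w:\R^d\to[0,e^{R_1d}]$, each with $\int w\,d\gamma\le1$, that has the following property. Let $Q\le e^{kd}\gamma$ be a probability measure on $\mathbb S$, and let $q$ be the law of $\rho X+\sqrt{1-\rho^2}Z$ for $X\sim Q$. If some set $S$ has $\gamma(S)\le e^{-cd}$ and $q(S^c)\le e^{-cd}$, then $\int w\,dQ\ge e^{cd/5}$ for some $w\in\cW$.
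\end{lemma}

\begin{proof}
Let $h=dq/d\gamma$ and $\ell=\log h-kd$. The hypothesis on $S$ gives
\begin{equation}\label{eq:high}
q(h<e^{cd/2})\le2e^{-cd/2}.
\end{equation}

\emph{Step 1: a pointwise inequality.} With $a=e^{-kd}dQ/d\gamma\in[0,1]$, we have $e^{\ell(y)}=\E\,a(\rho y+\sqrt{1-\rho^2}Z)$. So $\ell$ is smooth and negative. Consider the probability measure $e^{-\ell(y)}a(\rho y+\sqrt{1-\rho^2}z)\gamma(dz)$. Let $\bar z$ be its mean and $\Sigma$ its covariance, with eigenvalues $c_j(y)$. Differentiation gives
\[
\nabla\ell=\sqrt\alpha\,\bar z,\qquad\nabla^2\ell=\alpha(\Sigma-I_d).
\]
The divergence of this measure from $\gamma$ is at most $-\ell(y)$, because $a\le1$. It is at least that of $\N(\bar z,\Sigma)$. With $\chi(s)=s-1-\log s\ge0$, this reads
\begin{equation}\label{eq:ly}
\|\nabla\ell\|^2/\alpha+\textstyle\sum_j\chi(c_j)\le-2\ell .
\end{equation}
In particular, $\sqrt{-\ell}$ is $\sqrt{\alpha/2}$-Lipschitz.

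\emph{Step 2: regularization.} Fix a small $\zeta\le1/16$ and put $\theta=(1-\zeta)^{-2}$. Constants in $O(\cdot)$ depend only on $\alpha$ and $k$, and $d$ is large in terms of $\zeta$. Define the Moreau envelope
\[
U(y)=\min_u\Bigl\{\ell(u)+\frac{\alpha}{2\zeta}\|u-y\|^2\Bigr\}.
\]
Since $\nabla^2\ell\succeq-\alpha I_d$, the minimizer $u=u(y)$ is unique and smooth. It satisfies $y=u+(\zeta/\alpha)\nabla\ell(u)$ and $\nabla U(y)=\nabla\ell(u)$. The eigenvalues of $\nabla^2U(y)$ are
\[
\frac{\alpha(c_j-1)}{1+\zeta(c_j-1)}\in\bigl[\alpha(\min\{c_j,1\}-1-2\zeta),\ \alpha/\zeta\bigr],\qquad c_j=c_j(u).
\]
By~\eqref{eq:ly}, $\sqrt{-\ell(u)}\le\sqrt{-\ell(y)}+\sqrt{\alpha/2}\,\|u-y\|\le\sqrt{-\ell(y)}+\zeta\sqrt{-\ell(u)}$. Hence
\begin{equation}\label{eq:sand}
\theta U(y)\le\theta\ell(y)\le\ell(u)\le U(y)\le\ell(y).
\end{equation}
The tangent to $\chi$ at $e^{-2k}$ gives $\chi(s)\ge\chi(\min\{s,1\})\ge2k-(e^{2k}-1)\min\{s,1\}$. Insert this in~\eqref{eq:ly} at the point $u$, and use the eigenvalue bound and~\eqref{eq:sand}. We obtain, everywhere on $\R^d$,
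\begin{equation}\label{eq:pde}
\|\nabla U\|^2\le(e^{2k}-1)\bigl(\alpha(1+2\zeta)d+\operatorname{tr}\nabla^2U\bigr)+2\alpha(-\theta U-kd).
\end{equation}

\emph{Step 3: Fisher information.} Let $\pi=e^U\gamma/\mathcal Z$ be normalized to have mass one. By~\eqref{eq:sand} and Jensen's inequality, $\mathcal Z\ge e^{-\theta kd}$. Together with $\KL(\pi\|\gamma)\ge0$, this gives
\begin{equation}\label{eq:pi}
\pi\le e^{(\theta-1)kd}q,\qquad\E_\pi[-U]\le\theta kd .
\end{equation}
As $Q$ lives on $\mathbb S$, we have $\log\E_qe^{\tau(\|y\|^2-d)}\le O(\tau^2d+d^{3/4})$ for $|\tau|\le1/4$. Taking $\tau=\pm\sqrt\zeta$, Jensen's inequality and~\eqref{eq:pi} give $\E_\pi\|y\|^2=(1+O(\sqrt\zeta))d$. Integration by parts under $\pi$ yields
\[
\E_\pi\ip{y}{\nabla U}=\E_\pi\|y\|^2-d=O(\sqrt\zeta)d,\qquad
\E_\pi\operatorname{tr}\nabla^2U=-\E_\pi\|\nabla U\|^2+\E_\pi\ip{y}{\nabla U}.
\]
Averaging~\eqref{eq:pde} now gives $\E_\pi\|\nabla U\|^2\le(\alpha(1-e^{-2k})+O(\sqrt\zeta))d$. Therefore
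\[
\Fi(\pi)=\E_\pi\|\nabla U-y\|^2\le(e^{2R_*}+O(\sqrt\zeta))d .
\]

\emph{Step 4: a simple piece of $\pi$ with large entropy.} The drift $b=\nabla\log\pi$ is $L_0$-Lipschitz with $L_0=1+\alpha/\zeta$. Take $\zeta$ small enough that $\E_\pi\|y\|^2\le2d$. For $y\sim\pi$, convexity and~\eqref{eq:lang} give $\E\KL(\nu_1^y\|\pi)\le(1+L_0)^2d$. By~\eqref{eq:lang} again, some $t\le T:=1+(1+L_0)^2/\zeta$ has $\E\,\Fi(\nu_t^y\|\pi)\le\zeta d$. The triangle inequality in $L^2$ and stationarity give
\[
\E\,\Fi(\nu_t^y)\le\bigl(\sqrt{\Fi(\pi)}+\sqrt{\zeta d}\bigr)^2\le(e^{2R_*}+O(\sqrt\zeta))d .
\]
By the inequalities of Stam and Jensen,
\[
\E\KL(\nu_t^y\|\gamma)=-\E\,\mathsf h(\nu_t^y)+\tfrac d2\log2\pi+\tfrac12\E_\pi\|y\|^2\le(R_*+O(\sqrt\zeta))d .
\]
Choose $R_*<R_2<R_3<R_1$. Fix $\zeta$ so that the last bound is at most $R_2d$ and $(\theta-1)k\le c/4$. By~\eqref{eq:high} and~\eqref{eq:pi}, $\pi(h<e^{cd/2})\le2e^{-cd/4}$.

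Now apply Markov's inequality three times. With probability at least $1-R_2/R_3-2/L^2-o(1)$, we have $\|y\|\le L\sqrt d$ and $\nu=\nu_t^y$ satisfies
\begin{equation}\label{eq:piece}
\KL(\nu\|\gamma)\le R_3d,\qquad\nu(h<e^{cd/2})\le1/d .
\end{equation}
Also $\|b(0)\|\le\sqrt{\Fi(\pi)}+L_0\sqrt{2d}$. So for a large constant $L$, independent of $Q$ and $d$, some $\nu\in\mathcal D_L$ satisfies~\eqref{eq:piece}.

\emph{Step 5: the tests.} Since $\sqrt{-\ell}$ is Lipschitz, there is a constant $\delta_0>0$ such that $h\ge e^{cd/4}$ within distance $\delta_0\sqrt d$ of $\{h\ge e^{cd/2}\}$. Put $\beta=(1-R_3/R_1)/3$. Apply Lemma~\ref{lem:net} with $\delta=\delta_0\sqrt\beta$ to the set $\{\nu'\in\mathcal D_L:\KL(\nu'\|\gamma)\le R_3d\}$, which does not depend on $Q$. For each net point $\hat\nu$, put into $\cW$ the function
\[
w(x)=\E\,\hat h(\rho x+\sqrt{1-\rho^2}Z),\qquad\hat h=\min\{d\hat\nu/d\gamma,\,e^{R_1d}\}.
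\]
It has the required range and mean.

Let $\hat\nu$ be the net point nearest to $\nu$. An optimal coupling gives $\hat\nu(h<e^{cd/4})\le\beta+1/d$. The positive part of $\log(d\hat\nu/d\gamma)$ has $\hat\nu$-mean at most $R_3d+1$, so $\hat\nu(d\hat\nu/d\gamma>e^{R_1d})\le1-3\beta+o(1)$. Hence
\[
\int w\,dQ=\int\hat h\,h\,d\gamma\ge\beta e^{cd/4}\ge e^{cd/5}.\qedhere
\]
\end{proof}

\subsection{The leakage gap}

Let $X_1,\dots,X_n$ be i.i.d.\ $\N(0,pI_d)$ with $p>0$, and put $X=X_J$. Let $M$ be any randomized function of these records, with any denoiser $f_M:\R^d\to\R^d$. The \emph{leakage} $\imath(X;M)$ is the log-density of the joint law of $(X,M)$ with respect to the product of its marginals. It equals $+\infty$ on the singular part.

\begin{theorem}[Leakage gap]\label{thm:gap}
For every $k\ge0$ and $\eta>0$, uniformly over all such $M$,
\[
\Pr\Bigl(\imath(X;M)\le kd\ \text{ and }\ \tfrac1d\|f_M(G)-X\|^2\le\Gamma_p(k)-\eta\Bigr)\to0 .
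\]
\end{theorem}

\begin{proof}
First let $k\ge k_R(p)$. Given $G$, the record $X$ is Gaussian with covariance $v(p)I_d$. A ball of radius $\sqrt{sd}$ has volume at most $(2\pi es)^{d/2}$. So if $\hat X$ is conditionally independent of $X$ given $G$, then
\begin{equation}\label{eq:vol}
\Pr\Bigl(\|\hat X-X\|^2\le\beta v(p)d,\ \|X-\E[X\mid G]\|^2\ge(1-\xi)v(p)d\Bigr)\le(\beta e^\xi)^{d/2}.
\end{equation}
On $\{\imath\le kd\}$, the joint law of $(X,M)$ is at most $e^{kd}$ times the product law, under which~\eqref{eq:vol} applies to $\hat X=f_M(G)$. The second event in~\eqref{eq:vol} has probability tending to one. For $\beta<e^{-2k}$ and small $\xi$, we have $e^{kd}(\beta e^\xi)^{d/2}\to0$. This settles the first case.

Now let $k<k_R(p)$, and rescale to $(X,Y)$ as above, rescaling $f_M$ and $\eta$ as well. Let $\omega_M(y)$ be a unit vector in the direction of $f_M(y)-\rho y$. Then
\[
\|f_M(Y)-X\|^2\ge\|X-\rho Y\|^2-\ip{X-\rho Y}{\omega_M(Y)}_+^2 ,
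\]
and $\|X-\rho Y\|^2/d\to1-\rho^2$ in probability. Up to probability $o(1)$, the event in the theorem therefore forces $\ip{X-\rho Y}{\omega_M(Y)}\ge\xi\sqrt d$, for any fixed small $\xi>0$. Its probability is at most $\xi+\Pr(X\in B_M)+o(1)$, where
\[
B_M=\{x\in A_{\omega_M}\cap\mathbb S:\imath(x;M)\le kd\}.
\]
It suffices to show that $\Pr(X\in B_M)\to0$.

By~\eqref{eq:thr}, there are $k'>k$, $\rho'>\rho$ and $R_1<R$ such that $R_1$ exceeds the value of $R_*$ for $(\rho',k')$. Take $c\le k'$ from Lemma~\ref{lem:sep}, and take $\cW$ from Lemma~\ref{lem:det} for $(\rho',c,k',R_1)$. Let $Q_M$ be the law of $X$ given $M$. If $Q_M(B_M)\ge1/d$, then $Q=Q_M(\cdot\mid B_M)$ satisfies $Q\le de^{kd}\gamma\le e^{k'd}\gamma$. The two lemmas then give
\[
\max_{w\in\cW}\int w\,dQ_M\ge e^{cd/5}/d .
\]

On the other hand, $\int w\,dQ_M=\E[\frac1n\sum_iw(X_i)\mid M]$. With $B=e^{R_1d}$, each $w\in\cW$ has $\E e^{w(X_i)/B}\le e^{(e-1)/B}$. The exponential-moment bound for a maximum gives
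\[
\E\max_{w\in\cW}\int w\,dQ_M\le\E\max_{w\in\cW}\frac1n\sum_iw(X_i)\le e-1+\frac{B\log|\cW|}{n}\le2
\]
for large $d$. Hence $\Pr(X\in B_M)\le1/d+2de^{-cd/5}$.
\end{proof}

\section{Optimal Mechanisms}\label{sec:mech}

\subsection{Gaussian records are the hardest}

For a random vector $X$ in $K$, write $Y_t=X+Z/\sqrt t$, $\si(t)=I(X;Y_t)/d$ and $\sm(t)=\mmse(X\mid Y_t)/d$. The I-MMSE identity~\cite{gsv} states that $\si'=\sm/2$. The next lemma is a form of the single-crossing property~\cite{gwsv}.

\begin{lemma}\label{lem:cross}
Let $\lambda,k>0$ and suppose $\sm(\lambda)>0$. Then $\sm(\lambda)=(1/p+\lambda)^{-1}$ for some $p\in(0,P]$. For $t=(e^{2k}-1)/\sm(\lambda)$,
\[
\sm(\lambda+t)\le e^{-2k}\sm(\lambda),\qquad\si(\lambda+t)-\si(\lambda)\le k,\qquad
\si(\lambda)+\si(t)-\si(\lambda+t)\ge\tfrac12\log\bigl(1+p\lambda(1-e^{-2k})\bigr).
\]
\end{lemma}

\begin{proof}
Combining $\E[X\mid Y_s]$ linearly with an independent observation of precision $u$ gives $\sm(s+u)\le(1/\sm(s)+u)^{-1}$. So $1/\sm(s)-s$ is nondecreasing, and it starts at $1/\sm(0)\ge1/P$. This gives $p\in(0,P]$. It also shows that $\sm(s)\ge(1/p+s)^{-1}$ for $s\le\lambda$, with the reverse inequality for $s\ge\lambda$. The first two claims follow, the second by integration. The third quantity equals
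\[
\frac12\int_0^{\min\{\lambda,t\}}\sm-\frac12\int_{\max\{\lambda,t\}}^{\lambda+t}\sm\ \ge\ \frac12\log\frac{(1+p\lambda)(1+pt)}{1+p(\lambda+t)} .
\]
Substitute $pt=(e^{2k}-1)(1+p\lambda)$.
\end{proof}

The three inequalities will control, in order, the accuracy of a noisy copy of a record, the privacy cost of releasing it, and the number of copies among which a query can find it.

\subsection{Hiding noisy copies among decoys}

Let $\Omega\subset K$ be an $e^{-d}$-net of $K$, with $\log|\Omega|=O(d^2)$.

\begin{theorem}[Filter mechanism]\label{thm:filter}
For $R\ge0$ and $\kappa>0$, there are $\kappa d$-DP mechanisms with $\Err\le\Delta(R,\kappa)+o(1)$, and $\kappa d$-MI-DP mechanisms with $\Err\le\Delta_{\rm MI}(R,\kappa)+o(1)$.
\end{theorem}

\begin{proof}
By~\eqref{eq:pyth}, it suffices to bound the loss $\E\|f_M(G)-X\|^2/d$. Rounding each record to $\Omega$ preserves privacy and changes the law of $G$ by $o(1)$ in total variation. So we may assume $D\in\Omega^n$. Mixtures of private mechanisms are private, so the achievable loss vectors form a convex subset of $\R^{\Omega^n}$. By the minimax theorem, it suffices to fix a prior on $\Omega^n$ and construct a private $M$ with small $\mmse(X\mid G,M)$. All estimates below are uniform in the prior.

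Fix $0<\lambda<\sigma^{-2}$, $0<\kappa'<\kappa$ and a small $\eta<1/\kappa'$, and write $Y=Y_\lambda$. In this proof $v$, $k_R$, $\Gamma$ and $\check\Gamma$ are evaluated at noise variance $1/\lambda$.

\emph{Step 1: learn what is cheap to learn.} Let $H_j$ be the infimum of $H(X\mid W)$ over $(j/d^3)$-DP mechanisms $W$ with finite range. Since $H_0=O(d^2)$, some $j<d^3$ has $H_j-H_{j+1}\le1$. Release a $(j/d^3)$-DP output $W$ with $H(X\mid W)\le H_j+1$. By composition,
\begin{equation}\label{eq:plateau}
I(X;S\mid W)\le2\quad\text{for every finite-range $S$ that is $d^{-3}$-DP given $W$.}
\end{equation}
The rest of the construction is conditional on $W$. Let $\mu$ be the conditional law of $X$, let $\varphi_s$ be the density of $\N(0,I_d/s)$, and let $\mu_s=\mu*\varphi_s$.

\emph{Step 2: classes of records.} Put $\iota_s(x,y)=\log(\varphi_s(y-x)/\mu_s(y))$. The random variable
\[
\iota_s(x,x+Z/\sqrt s)=-\log\sum_{x'}\mu(x')e^{-s\|x-x'\|^2/2-\sqrt s\ip{Z}{x-x'}}
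\]
is $2\sqrt{sPd}$-Lipschitz in $Z$, so its variance is at most $4sPd$. Call its mean $d\,L_x(s)$. By Verd\'u's identity~\cite{verdu}, $2d\,L_x'(s)$ is the mean squared error, at the input $x$, of the Bayes estimator for $\mu$. Thus $L_x(0)=0$ and $L_x$ is $2P$-Lipschitz. We can therefore partition $\Omega$ into a bounded number of classes, independent of $d$, within which the functions $L_x$ differ by at most $\eta$ on $[0,\lambda+e^{2/\eta}/\eta]$.

Classes with $\mu(a)<1/d$ have total mass $o(1)$. For any other class $a$, let $\si_a$ and $\sm_a$ refer to the law $\mu(\cdot\mid a)$. The class average of $L_x(s)$ exceeds $\si_a(s)$ by $\KL(\mu(\cdot\mid a)*\varphi_s\|\mu_s)/d\le(\log d)/d$. So for all $x\in a$ and all $s$ in the range above,
\begin{equation}\label{eq:typ}
\Pr\bigl(|\iota_s(x,x+Z/\sqrt s)-\si_a(s)d|>3\eta d\bigr)=o(1).
\end{equation}

If also $\sm_a(\lambda)\ge\eta$, define $p_a\le P$ by $v(p_a)=\sm_a(\lambda)$, and set
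\[
k_a=\max\{\kappa',k_R(p_a)\},\qquad\theta_a=\kappa'/k_a,\qquad t_a=(e^{2k_a}-1)/v(p_a).
\]
For DP, call such a class \emph{active} if $k_a=\kappa'$. For MI-DP, call it active if $k_a\le1/\eta$. All other classes are inactive. For an active class, Lemma~\ref{lem:cross} and~\eqref{eq:thr} give
\begin{equation}\label{eq:ja}
j_a:=\si_a(\lambda)+\si_a(t_a)-\si_a(\lambda+t_a)\ge R,\qquad\si_a(t_a)-j_a\le k_a .
\end{equation}

\emph{Step 3: the filter.} For each active class $a$, publish $N_a=\lceil e^{(\si_a(t_a)+4\eta)d}\rceil$ codewords drawn independently from $\mu_{t_a}$. A record $x\in a$ participates with probability $\theta_a$. If it does, it scans these codewords, accepts $z$ with probability
\[
\min\bigl\{1,\ e^{\iota_{t_a}(x,z)-(\si_a(t_a)+3\eta)d}\bigr\},
\]
and \emph{picks} the first one accepted. By~\eqref{eq:typ}, a pick exists with probability $1-o(1)$. Its density is proportional to $\min\{\varphi_{t_a}(z-x),e^{(\si_a(t_a)+3\eta)d}\mu_{t_a}(z)\}$, which is within $o(1)$ of $\N(x,I_d/t_a)$ in total variation.

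Now \emph{mark} the codewords independently: with probability $1-\eta$ if picked by some record, and with probability $e^{-k_ad}$ otherwise. The release $M$ consists of $W$, the codewords and the marks.

For privacy, condition on $W$, the codewords, and the coins of all unchanged records. In the DP version, a replacement turns at most one codeword from picked to unpicked, and at most one the other way. The likelihood ratio of the marks is at most $e^{\kappa'd}/\eta$. So $M$ is $(1+\kappa'd+\log(1/\eta))$-DP. In the MI-DP version, compare the law of the marks with their law when record $i$ does not participate. By convexity, the divergence is at most $\theta_ak_ad=\kappa'd$ for every value of that record. So $I(X_i;M\mid X_{-i})\le1+\kappa'd$ under every prior. Both budgets are below $\kappa d$ for large $d$.

\emph{Step 4: few marked codewords match a query.} Let
\[
\Lambda_a(z,y)=\frac{\sum_x\mu(x)\varphi_{t_a}(z-x)\varphi_\lambda(y-x)}{\mu_{t_a}(z)\,\mu_\lambda(y)} .
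\]
A codeword $z$ of class $a$ \emph{matches} $y$ if $\Lambda_a(z,y)\ge e^{(j_a-9\eta)d}$. For every $x$, sufficiency of the weighted average gives
\[
\log\Lambda_a(z,y)=\iota_{t_a}(x,z)+\iota_\lambda(x,y)-\iota_{\lambda+t_a}\Bigl(x,\frac{t_az+\lambda y}{t_a+\lambda}\Bigr).
\]
By~\eqref{eq:typ}, the probability that record $J$ picks a codeword not matching $Y$ is $o(1)$.

The function $\Lambda_a$ has mean one in $z\sim\mu_{t_a}$, and also in $y\sim\mu_\lambda$. The codewords are independent of $Y$ given $W$. By Markov's inequality and~\eqref{eq:ja}, the expected number of unpicked, marked codewords matching $Y$ is at most
\[
\sum_aN_ae^{-k_ad}e^{-(j_a-9\eta)d}=O(e^{13\eta d}).
\]

Next we count picked codewords. Let $u(x,y)$ be the probability, over codewords and coins, that a record $x$ picks a codeword matching $y$. Markov's inequality and~\eqref{eq:ja} give $\int u(x,y)\mu_\lambda(y)\,dy\le e^{-(R-9\eta)d}$. For a multiset $S$, put $u_S(y)=\sum_{x\in S}u(x,y)$. Given $(D,W,Y)$, the expected number of matching picks is $u_D(Y)$. We claim that
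\begin{equation}\label{eq:crowd}
\Pr\bigl(u_D(Y)>e^{12\eta d}\bigr)\to0 .
\end{equation}
If $R<11\eta$, this holds because $u_D\le n$. Otherwise let $s=\lceil e^{(R-10\eta)d}\rceil$. For $S\in\Omega^s$, the set $B_S=\{u_S\ge1\}$ has $\mu_\lambda(B_S)\le2e^{-\eta d}$. Suppose $u_D(y)>e^{12\eta d}$ and $S$ is sampled from $D$ with replacement. Then $u_S(y)$ has mean at least $e^{\eta d}$ and variance at most its mean, so $y\in B_S$ with probability $1-o(1)$. Hence
\[
\max_{S\in\Omega^s}\Pr(Y\in B_S\mid D,W)\ge\Pr\bigl(u_D(Y)>e^{12\eta d}\mid D,W\bigr)-o(1).
\]
The score being maximized has sensitivity $1/n$. The exponential mechanism with budget $d^{-3}$ selects $S$ with expected loss $O(sd^5/n)=o(1)$. This $S$ is used only in the analysis. Since $Y$ has law $\mu_\lambda$ given $W$, data processing and~\eqref{eq:plateau} give
\[
2\ge I(Y;S\mid W)\ge\Pr(Y\in B_S)(\eta d-\log2)-\log2 .
\]
So $\Pr(Y\in B_S)\to0$, which proves~\eqref{eq:crowd}. With probability $1-o(1)$, at most $e^{14\eta d}$ marked codewords therefore match $Y$.

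\emph{Step 5: decoding.} Let the hint $T$ consist of the class of $X$ and the index of the pick of record $J$. The index is left blank if there is no pick or the pick is unmarked. There are $e^{O(d)}$ possible hints. By Step 4 and Fano's inequality for lists, $H(T\mid Y,M)\le15\eta d$ for large $d$.

Given the hint, use the Bayes estimator for $\mu(\cdot\mid a)$ based on $Y$ and, when available, the pick. The two together amount to one observation of precision $\lambda+t_a$, up to $o(1)$ in total variation. By Lemma~\ref{lem:cross}, the error per coordinate on an active class is at most
\[
v(p_a)\bigl(1-\theta_a+\theta_ae^{-2k_a}\bigr)+\eta P+o(1).
\]
The main term equals $\Gamma_{p_a}(\kappa')$ for DP and $\check\Gamma_{p_a}(\kappa')$ for MI-DP. On an inactive class of mass at least $1/d$, the error is below $\eta$ or equals $v(p_a)$. In the latter case it equals $\Gamma_{p_a}(\kappa')$ for DP, and it is at most $\check\Gamma_{p_a}(\kappa')+\kappa\eta P$ for MI-DP. Writing $\Delta'$ for the relevant supremum in~\eqref{eq:sup} at $(1/\lambda,\kappa')$, we get
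\[
\mmse(X\mid Y,M,T)/d\le\Delta'+(1+P+\kappa P)\eta+o(1).
\]

The true query is slightly less noisy than $Y$, and this lets us drop the hint. By the I-MMSE identity,
\[
\frac12\int_\lambda^{\sigma^{-2}}\bigl[\mmse(X\mid Y_s,M)-\mmse(X\mid Y_s,M,T)\bigr]ds=I(T;G\mid M)-I(T;Y\mid M)\le15\eta d .
\]
Both terms of the integrand are nonincreasing in $s$, so
\[
\mmse(X\mid G,M)\le\mmse(X\mid Y,M,T)+\frac{30\eta d}{\sigma^{-2}-\lambda}.
\]
Let $d\to\infty$, then $\eta\to0$, and finally $\lambda\uparrow\sigma^{-2}$ and $\kappa'\uparrow\kappa$.
\end{proof}

\subsection{Synthetic data above capacity}

\begin{theorem}\label{thm:above}
If $R>C$, there is $c>0$ such that, for large $d$, some $e^{-cd}$-DP mechanism outputs a dataset $S$ with the following property. For every $D$ and every noise level $\sigma'\ge\sigma$, the ideal denoiser of $S$ has error at most $e^{-cd}$. The laws of $G$ under $S$ and under $D$ are also within $e^{-cd}$ in expected total variation.
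\end{theorem}

\begin{proof}
Fix $\eta>0$ with $C+4\eta<R$, and let $s=\lceil e^{(C+2\eta)d}\rceil$. Let $\varphi$ and $r$ be the densities of $\N(0,\sigma^2I_d)$ and $\N(0,(P+\sigma^2)I_d)$. Define
\[
F_D(y)=\frac1{|D|}\sum_{x\in D}\bigl(1,\,x/\sqrt{Pd}\bigr)\varphi(y-x)\in\R^{d+1},
\]
and let $q_D$ be its first coordinate. At $y=x+\sigma Z$ with $x\in K$, the variable $\log(\varphi(y-x)/r(y))$ equals $Cd-\|Z\|^2/2+\|x+\sigma Z\|^2/2(P+\sigma^2)$. Its mean is at most $Cd$, and it exceeds $(C+\eta)d$ with exponentially small probability.

Sample $S$ of size $s$ from $D$ with replacement, and discard the terms with $\varphi(y-x)>e^{(C+\eta)d}r(y)$. The rest of $F_S(y)$ has total variance at most $2e^{-\eta d}r(y)q_D(y)$, and $\int\sqrt{rq_D}\le1$. So $\E\|F_S-F_D\|_{L^1}$ is exponentially small, and it remains so after $S$ is rounded to $\Omega$.

Run the exponential mechanism on $\Omega^s$ with budget $e^{-\eta d}$ and score $-\|F_S-F_D\|_{L^1}$. The sensitivity is at most $3/n$, so the expected loss $O(sd^2e^{\eta d}/n)$ is exponentially small. Finally,
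\[
q_D(y)\|m_y(S)-m_y(D)\|\le2\sqrt{Pd}\,\|F_S(y)-F_D(y)\| ,
\]
so the error is at most $4P\,\E\|F_S-F_D\|_{L^1}$. Passing to $\sigma'\ge\sigma$ convolves $F_S-F_D$ with a Gaussian, which cannot increase its $L^1$ norm.
\end{proof}

\section{Pure, Approximate and R\'enyi DP: The Exact Curve}\label{sec:dp}

\subsection{Releasing the model}

Assume from now on that $\varepsilon/d\to\kappa\in[0,\infty)$, that $\varepsilon\ge e^{-o(d)}$, and that $\delta\to0$, where $\delta=0$ is allowed.

\begin{theorem}[Exact tradeoff]\label{thm:dp}
The infimum of $\Err(M)$ over all $(\varepsilon,\delta)$-DP mechanisms converges to $\Delta(R,\kappa)$ if $R<C$, and to $0$ if $R>C$. The same holds for R\'enyi DP of any fixed order greater than one with budget $\varepsilon$, and for $\varepsilon$-zCDP.
\end{theorem}

\begin{proof}
Pure $\varepsilon$-DP implies each of the other guarantees. Conversely, the R\'enyi and zCDP guarantees imply $(\varepsilon+o(d),e^{-\sqrt d})$-DP~\cite{mironov,bs}. So it suffices to prove the upper bounds for pure DP and the lower bound for approximate DP.

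Theorem~\ref{thm:above} covers $R>C$. Let $R<C$. For $\kappa>0$, the upper bound follows from Theorem~\ref{thm:filter} and continuity in $\kappa$. For $\kappa=0$, release the data-free denoiser $g\mapsto Pg/(P+\sigma^2)$, projected onto $K$. Its loss is at most $v(P)$ on every record in $K$.

For the lower bound, fix $p\in(p_R,P)$. Draw i.i.d.\ $\N(0,pI_d)$ records and project them onto $K$ to form $D$. With probability $1-o(1)$, the projection leaves record $J$ unchanged. Since $R<\frac12\log(1+p/\sigma^2)$, the random coding theorem for the Gaussian channel~\cite{ct} recovers $J$ from $(G,D)$ with probability $1-o(1)$. The last term of~\eqref{eq:pyth} is thus $o(d)$ on average, so it remains to bound the training loss from below.

Replacing record $J$ by an independent copy makes $M$ independent of $X$ and preserves the law of $M$. Under this product law, $\{\imath>kd\}$ has probability at most $e^{-kd}$. For $k>\kappa$, privacy gives
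\[
\Pr\bigl(\imath(X;M)>kd\bigr)\le e^{\varepsilon-kd}+\delta\to0 .
\]
Theorem~\ref{thm:gap} now yields $\liminf\Err(M)\ge\Gamma_p(k)$. Let $k\downarrow\kappa$, using the right-continuity of $\Gamma_p$, and take the supremum over $p$ in~\eqref{eq:sup}.
\end{proof}

For $0<R<C$, the curve is constant on $0\le\kappa\le k_R(P)$ and decreases to the floor $\sigma^2(1-e^{-2R})$ as $\kappa\to\infty$. It is nondecreasing in $R$. In the worst case, more data thus make private release harder until the dataset size crosses capacity.

\subsection{Answering one query}

In the setting of~\cite{source}, the mechanism sees the query $g$ and returns one vector $M_g(D)$, which must be private for each $g$. Its error is $\sup_D\E\|M_G(D)-m_G(D)\|^2/d$.

\begin{theorem}\label{thm:one}
Under any privacy notion of Theorem~\ref{thm:dp}, the optimal single-query error converges to $v(P)e^{-2\kappa}$ if $R<C$, and to $0$ if $R>C$.
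\end{theorem}

\begin{proof}
For the lower bound, use the same random dataset. After record $J$ is replaced by an independent copy, the answer is conditionally independent of $X$ given $G$. Privacy and~\eqref{eq:vol} give the bound $v(p)e^{-2\kappa}$. Let $p\uparrow P$.

The upper bound follows from Theorem~\ref{thm:dp} if $R>C$ or $\kappa=0$. Otherwise put $a=P/(P+\sigma^2)$. Uniformly in $D$, we have $\E(\|X-aG\|^2/d-v(P))_+\to0$. By Jensen's inequality, $m_G(D)$ lies with probability $1-o(1)$ in the ball of radius $r=\sqrt{(v(P)+\eta)d}$ around $aG$. For $0<k<\kappa$, this ball can be covered by $e^{(k+o(1))d}$ balls of radius $e^{-k}r$~\cite{rogers}. Report the center nearest to $m_G(D)$ by $\varepsilon$-DP randomized response, and project onto $K$. The report is truthful with probability $1-o(1)$. Let $\eta\to0$ and $k\uparrow\kappa$.
\end{proof}

For comparison, Corollary~1 and Theorem~2 of~\cite{source} show that the best $\varepsilon$-zCDP Gaussian covariance serving every query has error $2Pd/\varepsilon$ on this domain, for one answer and at every dataset size.

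\section{MI-DP: The Exact Curve}\label{sec:mi}

\begin{theorem}\label{thm:mi}
The infimum of $\Err(M)$ over all $\varepsilon$-MI-DP mechanisms converges to $\Delta_{\rm MI}(R,\kappa)$ if $R<C$, and to $0$ if $R>C$.
\end{theorem}

\begin{proof}
Pure $\varepsilon$-DP implies $\varepsilon$-MI-DP~\cite{cuffyu}. The upper bounds thus follow from Theorems~\ref{thm:filter} and~\ref{thm:above} and the data-free denoiser.

For the lower bound, take the random dataset in the proof of Theorem~\ref{thm:dp}. The records are independent and $X$ is independent of $J$, so
\[
I(X;M)\le\frac1n\sum_iI(X_i;M)\le\frac1n\sum_iI(X_i;M\mid X_{-i})\le\varepsilon .
\]
Hence $\hat k=\imath(X;M)_+/d$ has mean at most $(\varepsilon+1)/d$. Apply Theorem~\ref{thm:gap} at the finitely many multiples of $\eta$ in $[0,1/\eta+\eta]$. Take $\eta$ small enough that $\Gamma_p(1/\eta)\le\eta$. Since $\Gamma_p$ is nonincreasing, with probability $1-o(1)$,
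\[
\tfrac1d\|f_M(G)-X\|^2\ge\Gamma_p(\hat k+\eta)-\eta\ge\check\Gamma_p(\hat k+\eta)-\eta .
\]
The function $\check\Gamma_p$ is bounded, continuous, convex and nonincreasing. Jensen's inequality gives $\liminf\Err(M)\ge\check\Gamma_p(\kappa+\eta)-\eta$. Let $\eta\to0$ and take the supremum over $p\in(p_R,P)$.
\end{proof}

For $0<R<C$ and $0<\kappa<k_R(P)$, we have $\Delta_{\rm MI}(R,\kappa)<v(P)=\Delta(R,\kappa)$. MI-DP bounds only the average leakage, so a mechanism may cross the gap on a random fraction of the records.

The same proof bounds model size. A model that can be described in $n\kappa d$ nats has $\frac1n\sum_iI(X_i;M)\le\kappa d$. Its training loss on $\N(0,pI_d)$ records with $p>p_R$ is therefore at least $\check\Gamma_p(\kappa)-o(1)$, whatever its architecture.

\section{Conclusion}

We determined the high-dimensional privacy-utility tradeoff of the ideal diffusion denoiser over all mechanisms. Above the capacity of the noising channel, privacy costs nothing. Below it, the tradeoff is governed by a minimum amount of leakage that any gain on a record requires. The results concern the Euclidean ball at a fixed noise level and exclude the boundary $R=C$. The mechanisms are information-theoretic, and the one below capacity is tuned to a single noise level. Efficient constructions and other domains remain open.

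\end{document}
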